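\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cT}{\mathcal T}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[When bus operators stop racing]{When bus operators stop racing: a fleet-size threshold in the directed location model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the directed Salop model of bus competition of Herrera and L\'opez with $n\geq 3$ operators. In each period the operators play an arbitrary Nash equilibrium of the one-period game, and buses that draw level keep their order. Let $D$ be the length of the route and $d$ the distance that a fast bus gains on a slow one in a period. If $nd<D$, then almost surely racing stops in finite time and every operator hangs back forever. If $nd>D$, $d\leq D/4$ and the buses do not start equally spaced, then almost surely overtaking never stops, and the entire fleet gathers infinitely often in an arc shorter than $2d$. In this regime, competition for fares produces bunching without boarding delays or traffic noise. The proofs rest on a comparison principle for mixed equilibria and do not require computing them.
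\end{abstract}

\maketitle

\section{Introduction}

We ask whether bus operators who compete for passengers on a common route eventually stop racing one another. The setting is the model of Herrera and L\'opez \cite{HL}, a directed version of Salop's circle \cite{Salop} motivated by the concession system of Mexico City. Each operator chooses a speed for a short period and earns an amount proportional to the stretch of road between her bus and the next one.

Drivers paid from the fare box have long been known to hang back, race and overtake. Foster and Golay \cite{Foster} examined which of these practices are compatible with an equilibrium. For a regulator, much depends on whether the dangerous ones die out by themselves. For two buses, \cite{HL} gives a reassuring answer: apart from exceptional starting positions, the buses separate after a time with a geometric tail and then drive at the minimum speed forever. Lasting alternation between racing and hanging back appears there only after noise is added. Larger fleets are the first open problem of that paper.

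We show that the answer changes at a precise fleet size. Let $n\geq3$ be the number of buses, $D$ the length of the route, and $d$ the \emph{escape distance}, which is what the fastest speed gains on the slowest in one period. As in \cite{HL}, the operators play an equilibrium of the one-period game in every period. We let buses that draw level keep their order, and we allow the equilibrium to be selected in any way. The following statements hold almost surely.

\begin{enumerate}
\item \emph{Small fleets settle.} If $nd<D$, then from any starting positions all operators hang back forever after a finite time.
\item \emph{Large fleets race and bunch.} If $nd>D$, $d\leq D/4$ and the buses do not start exactly equally spaced, then there are infinitely many overtakings, and infinitely often the whole fleet lies in an arc shorter than $2d$.
\end{enumerate}

The threshold is the point at which the route no longer has room for a gap of length $d$ in front of every bus. Neither statement follows from this count. Just below the threshold, the configurations at which racing stops form a very small set, and the buses must land in it, not merely approach it. Above the threshold, hanging back at equal spacing is still a Nash equilibrium, and one might expect the threat of being overtaken to steer the fleet towards this regular service. Statement (2) says that any departure from equal spacing, however slight, leads to the collapse of the fleet into one bunch.

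We have no formula for the equilibria of a general fleet. Instead, we prove a maximum principle for the difference between the distribution functions of two operators. It locates enough points in the supports of the strategies to steer the fleet, whichever equilibria are played. A compactness argument then turns this steering into almost sure statements.

Besides \cite{HL}, the closest work concerns one-shot directed location games. Cancian, Bills and Bergstrom \cite{Cancian} show that such a game can have no pure equilibrium. Lotker, Patt-Shamir and Tuttle \cite{Lotker} study $n$ players who choose points of a common interval and are paid the distance to the next point, and they analyze the symmetric mixed equilibrium. Here every player has her own interval, determined by the previous outcome. Bunching is classically explained by boarding delays \cite{Newell,Gershenson}, which are absent from our model. Incentives in informal transit are studied at the level of route choice in \cite{Jalota}. Our existence argument is the usual one for discontinuous games \cite{Simon,Reny}, and the elementary facts on supports and atoms adapt arguments for all-pay auctions \cite{Baye}. The dichotomy resembles the absorbing-state transitions of conservative particle systems \cite{Rolla,Basu}, and one step of the proof borrows the idea of the least action principle for sandpiles \cite{Fey}.

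Section \ref{Sec:Model} defines the game and its repetition. Section \ref{Sec:Results} states the one-period results and the threshold theorem. Section \ref{Sec:Conclu} discusses their meaning and what remains open. Appendix \ref{app} contains the proofs.

\section{The model}\label{Sec:Model}

There are $n\geq3$ identical buses on a one-way circuit of length $D$, with passengers spread uniformly along it. During a period of length $T$, each operator keeps a constant speed in $[v_{min},v_{max}]$. The escape distance is
\[
d:=T(v_{max}-v_{min}),\qquad 0<d<D/2 .
\]
The upper bound follows from the standing assumption $Tv_{max}<D/2$ of \cite{HL}. We observe the buses from a frame moving at speed $v_{min}$. A choice of speed is then a displacement in $[0,d]$, and hanging back means staying in place.

\subsection{The one-period game}

We unroll the circuit onto the real line. A \emph{state} is a nondecreasing sequence $a=(a_i)_{i\in\mathbb Z}$ with $a_{i+n}=a_i+D$. Indices congruent modulo $n$ are copies of the same vehicle. The \emph{gaps} are $g_i=a_{i+1}-a_i$. We measure distances between states in the supremum norm. Up to translation, the set of states is compact.

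Bus $i$ chooses a landing point $X_i\in I_i:=[a_i,a_i+d]$, with $X_{i+n}=X_i+D$. We call $a_i$ its \emph{start} and $a_i+d$ its \emph{cap}. Bus $j$ is \emph{ahead} of bus $i$ if $X_j>X_i$, or if $X_j=X_i$ and $j>i$. The utility of a bus is its distance to the nearest bus ahead. The fare, the arrival rate and the driving cost of \cite{HL} only change this by a positive affine map, so we omit them. The $n$ utilities add up to $D$.

The rule for ties is our one change to the payoffs. In \cite{HL} tied buses share the revenue, and the leader has to land $\varepsilon$ beyond the follower's cap, which leads to $\varepsilon$-equilibria. Our rule lets her take $\varepsilon=0$. We will see that ties do not occur in equilibrium when the starts are distinct.

\subsection{Mixed strategies and repeated play}

In a mixed profile $X_1,\dots,X_n$ are independent. We write $\mu_i$ for the law of $X_i$, $F_i$ for its distribution function and $S_i$ for its support, and we put
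\[
\ell_i=\min S_i,\qquad r_i=\max S_i,\qquad S=\bigcup_{i\in\mathbb Z}S_i .
\]
\emph{Equilibrium} always means mixed Nash equilibrium. In the \emph{trivial} profile every bus stays at its start. A \emph{rest state} is a state at which this profile is an equilibrium.

The next state lists the landing points in increasing order, indexed so that the sum over $i=1,\dots,n$ is unchanged. This sorting preserves coordinatewise inequalities and is $1$-Lipschitz. A \emph{play} is the random sequence of states obtained by using, in each period, some equilibrium of the current state. The equilibrium may be chosen by any measurable rule, and the rule may depend on the whole past. In particular, the continuation of a play from a stopping time is again a play.

A period is \emph{active} if some bus exceeds the minimum speed, that is, $X_i>a_i$ for some $i$. It contains an \emph{overtaking} if $X_i>X_j$ for some $i<j$. A state is \emph{bunched} if some gap exceeds $D-2d$, which means that the fleet lies in an arc shorter than $2d$. Otherwise it is \emph{spread}.

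\section{Results}\label{Sec:Results}

We first describe a single period, and then turn to the long run.

\subsection{The one-period game}

The following basic facts show that the dynamics is well defined and identify where it can stop.

\begin{prop}\label{prop:basic}\
\begin{enumerate}
\item[a)] Every state has an equilibrium. A weak limit of equilibria, along a convergent sequence of states, is an equilibrium of the limit state.
\item[b)] A state is a rest state if and only if all gaps are at least $d$ or all gaps are equal. In the first case the trivial profile is the only equilibrium.
\item[c)] If the starts are distinct, then in every equilibrium the landing points are almost surely distinct.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix \ref{app:supports}.
\end{proof}

By a) and the measurable selection theorem, plays exist from every state.

\begin{thm}\label{thm:structure}\textbf{Structure of equilibria.}
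Every equilibrium of a spread state has the following properties.
\begin{enumerate}
\item[a)] If $j<k$, then $F_j\geq F_k$.
\item[b)] If two or more buses have the same start, their supports have the same maximum $r$. Every bus $k$ of higher index with $\ell_k\leq r$ satisfies $r\in S_k$.
\item[c)] If bus $j$ has an atom at $y>a_j$, then $y=a_{j-1}+d$, and every bus $k>j$ lands in $[y,\infty)$ almost surely.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:compare}.
\end{proof}

Thus, although buses overtake one another, their landing points remain stochastically ordered. A pack can always move on together, and it can absorb a bus that it reaches. Apart from hanging back, the only speed that an operator may use with positive probability is the one that just keeps her immediate follower behind.

\subsection{Long-run analysis}

Our main result is the following.

\begin{thm}\label{thm:main}\textbf{Fleet-size threshold.}
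Let $n\geq3$. The statements below hold for every play, with constants that depend only on $n$ and $d/D$.
\begin{enumerate}
\item[a)] Suppose that $nd<D$. Almost surely the play reaches, in finite time, a state whose gaps are all at least $d$, and from then on every bus drives at $v_{min}$. There are $C<\infty$ and $\rho<1$ such that the total number $A$ of active periods satisfies
\[
\Prob(A>k)\leq C\rho^k\qquad\text{for all }k\geq0 .
\]
\item[b)] Suppose that $nd>D$, that $d\leq D/4$, and that the initial gaps are not all equal. Almost surely there are infinitely many active periods. Let $B_k$ count those among the first $k$ active periods that begin in a bunched state and contain an overtaking. There is $c>0$ such that
\[
\liminf_{k\to\infty}\frac{B_k}{k}\geq c\qquad\text{almost surely.}
\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendices \ref{app:compact}, \ref{app:small} and \ref{app:large}.
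\end{proof}

The two parts rest on different mechanisms. In a small fleet, an overtaking creates a pair of buses at almost the same point. This pair can travel around the circuit, exchanging members with the buses it meets and moving spare road from one gap to the next, until it has enough room to split for good. In a large fleet no such room exists, and the pair can grow into a pack that collects the buses in front of it.

The estimate in a) counts active periods because no uniform estimate holds in calendar time. If two consecutive gaps are $d-\delta$ and $d$, and all others are at least $d$, then a period is active with probability at most $2\delta/(d-\delta)$; see the end of Appendix \ref{app:small}. Three or more buses can therefore look settled for an arbitrarily long time before racing resumes.

\section{Concluding remarks}\label{Sec:Conclu}

When $d\leq D/4$, Theorem \ref{thm:main} assigns to a route the capacity
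\[
\frac{D}{T(v_{max}-v_{min})} .
\]
With fewer buses than this, racing and overtaking are transient, as in the two-bus model. With more, and unless the buses start equally spaced, they recur forever, and passengers repeatedly face a gap longer than $D-2d$. Within the model, a regulator can therefore end the races without enforcing a timetable. It suffices to limit the number of concessions, or the range of speeds, until $nd<D$.

Several questions remain. We have not settled the critical case $nd=D$, nor the case $nd>D$ with $d>D/4$. The constants come from compactness and are not explicit. The frequency in Theorem \ref{thm:main} b) is measured among active periods; a positive frequency in calendar time would require control of the quiet spells near equal spacing. Finally, our operators maximize the revenue of the current period and demand is uniform. We do not know how the threshold changes with far-sighted operators or uneven demand.

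\appendix
\section{Computations}\label{app}

\subsection{Payoffs and supports}\label{app:supports}

Fix a state and a mixed profile. The phrases ``another bus'' and ``third bus'' exclude copies of the buses under discussion. Let $U_i(x)$ be the expected utility of bus $i$ when it lands at $x\in I_i$, and let $u_i=\int U_i\,d\mu_i$. For real $x$, let $R_i(x)$ and $R_i^-(x)$ be the first landing points of another bus in $(x,\infty)$ and in $[x,\infty)$, respectively. Put
\[
U_i^+(x)=\E R_i(x)-x,\qquad U_i^-(x)=\E R_i^-(x)-x .
\]
Then $U_i^-\leq U_i\leq U_i^+$ on $I_i$, with equality wherever no other bus has an atom. The function $U_i^+$ is right-continuous with left limits $U_i^-$, so it is upper semicontinuous. All three functions have slope $-1$ on an interval where no other bus has mass.

\begin{proof}[Proof of Proposition \ref{prop:basic} a)]
Let $a^\nu\to a$. Let $\mu^\nu$ be an equilibrium at $a^\nu$, either of the full game or of the finite game with displacements $0,d/\nu,2d/\nu,\dots,d$. The latter exists by Nash's theorem. Along a subsequence, $\mu^\nu\to\mu$ weakly and the equilibrium utilities converge to numbers $u_i^*$. It suffices to show that $\mu$ is an equilibrium at $a$.

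If no other bus has a $\mu$-atom at $x\in I_i$, then the utility of landing at $x$ is almost surely continuous in all positions, so $U_i(x)\leq u_i^*$. Taking limits from the right gives $U_i\leq U_i^+\leq u_i^*$ on $[a_i,a_i+d)$. A bus at its cap is ahead of all buses of lower index. Its utility is continuous in the state and the other displacements, except where it ties with a bus of higher index, and there it is zero. So this utility is lower semicontinuous, and $U_i(a_i+d)\leq u_i^*$ as well. Hence $u_i\leq u_i^*$. Both sides sum to $D$ over $i=1,\dots,n$, so $u_i=u_i^*\geq \sup U_i$.
\end{proof}

Suppose that bus $j$ has an atom at $y$. We say that another bus $i$ \emph{can pass} this atom if $y\in I_i$ and either $i>j$ or $y<a_i+d$.

\begin{lem}\label{lem:support}
Every equilibrium has the following properties.
\begin{enumerate}
\item[(i)] We have $u_i>0$, $U_i^-\leq u_i$ on $I_i$, $U_i^+\leq u_i$ on $[a_i,a_i+d)$, and $U_i^+\geq u_i$ on $S_i$. If $S_i$ accumulates at $y$ from the left, then $U_i^-(y)=u_i$.
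\item[(ii)] If $i$ can pass an atom of $j$ at $y$, then $U_i^-(y)<u_i$. If also $i<j$, then $i$ has no atom at $y$.
\item[(iii)] If $j$ has an atom at $y>a_j$, then some bus $m<j$ has cap $y$, no atom at $y$, and a support that accumulates at $y$ from the left.
\item[(iv)] If $y\in S_i$ and $y>a_i$, then $y$ lies in the support of another bus and is not isolated in $S$. In a nontrivial equilibrium, some two supports have infinitely many common points.
\item[(v)] If $y\in S$ and $a_i\leq y<a_{i+1}$, then $[a_i,y]\subset S$.
\item[(vi)] If $g_i\geq d$, then $r_i\leq\max(a_i,a_{i-1}+d)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Landing away from the atoms of the other buses yields a positive utility. The upper bounds follow from $U_i\leq u_i$ by taking one-sided limits. We have $U_i=u_i$ on a dense subset of $S_i$, so $U_i^+\geq u_i$ on $S_i$ by semicontinuity. For the last claim, let points of $S_i$ increase to $y$.

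(ii) The first claim is clear if $U_i^-(y)=0$. Otherwise no other bus lands at $y$ surely, so with positive probability $j$ is the only one of them there. On this event bus $i$ earns a positive amount by landing at $y$ if $i>j$, or just beyond $y$ otherwise, while the event contributes nothing to $U_i^-(y)$. If $i<j$, then $U_i(y)<U_i^+(y)\leq u_i$, which gives the second claim.

(iii) Let $i\leq j$ be the least index with an atom at $y$. Then $y>a_i$ and $u_i=U_i(y)=U_i^-(y)$. Some other support $S_m$ must accumulate at $y$ from the left, since otherwise $i$ would gain by landing slightly earlier. By (i) and (ii), $m$ cannot pass the atom of $i$. Thus $m<i$ and $y=a_m+d$.

(iv) If no other support contained $y$, then $U_i$ would have slope $-1$ near $y$ and $U_i(y)\geq u_i$, which is impossible. If $y$ is isolated in $S_i$, it is an atom, and (iii) applies. In a nontrivial equilibrium, therefore, $S$ has infinitely many points in a bounded interval, and all of them except the starts lie in two supports.

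(v) Otherwise there is $z\in S\cap(a_i,y]$ such that $S$ misses an interval $(z-\eta,z)$. The point $z$ is not a start, so it carries no atom by (iii). A bus with $z$ in its support then gains by landing slightly earlier.

(vi) If bus $i$ lands at or beyond $\max(a_i,a_{i-1}+d)$, the buses ahead of it are exactly those of higher index. So $U_i$ is strictly decreasing there.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basic} b) and c)]
If all gaps are at least $d$, Lemma \ref{lem:support}(vi) shows that every equilibrium is trivial. If all gaps equal $D/n$ and the others stay, no deviation earns more than $D/n$, because $d<D-D/n$. Conversely, suppose that a rest state has $g_i<d$. Bus $i$ can land just beyond $a_{i+1}$, so $g_{i+1}\leq g_i<d$. Going around the circuit shows that all gaps are equal.

For c), suppose that $i<j$ both have an atom at $y$. By Lemma \ref{lem:support}(ii) we have $y=a_i+d$, and then (iii) gives $m<i$ with $a_m=a_i$.
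\end{proof}

We will use the following consequence:
\begin{equation}\label{eq:finite}
\text{almost surely, a play with finitely many active periods ends at a rest state.}
\end{equation}
Indeed, on that event the state is eventually constant, and the conditional probabilities of activity tend to zero by the conditional Borel--Cantelli lemma. The equilibria used converge to the trivial profile, which is an equilibrium by Proposition \ref{prop:basic} a).

\subsection{Comparing two buses}\label{app:compare}

Let $j<k$ with $a_k\leq a_j+d$. We call this pair \emph{shielded} if some third bus $h>k$ satisfies
\[
a_h\geq a_j+d\qquad\text{and}\qquad r_h\leq\min(\ell_j,\ell_k)+D .
\]
In a spread state every such pair is shielded, because $(a_j+d,\,a_j+D-d]$ contains a start.

For an interval $J$, let $Q(J)$ be the probability that no third bus lands in $J$. For a shielded pair and $x\in[a_j,a_j+d)$, we have $Q(x,s]=0$ when $s\geq r_h$. For $s<r_h$, no other copy of $j$ or $k$ lands in $(x,s]$. Hence $U_j^+(x)=\int_x^\infty Q(x,s]\,(1-\mu_k(x,s])\,ds$, and likewise with $j$ and $k$ exchanged. Subtracting,
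\begin{equation}\label{eq:identity}
U_j^+(x)-U_k^+(x)=\int_x^\infty Q(x,s]\,\bigl(\mu_j(x,s]-\mu_k(x,s]\bigr)\,ds .
\end{equation}
The same identity holds for $U^-$ and $x\in I_j$, with $[x,s]$ in place of $(x,s]$.

Let $m$ be either member of the pair, let $a_m\leq x<r_m$, and put $x'=\inf\{s>x:\mu_m(x,s]>0\}$. A third bus \emph{blocks $m$ at $x$} if all its mass lies in $(x,x']$. Such a bus exists whenever $Q(x,s]=0$ for all $s>x'$. Indeed, by independence and right-continuity some vehicle then lands in $(x,x']$ surely. Only one of its copies can do so, since $x'-x\leq d<D-d$.

\begin{lem}\label{lem:top}
Let $m$ and $i$ form a shielded pair, in either order, with $a_m\leq a_i$. Suppose that $m$ has no atom at $y=r_m$, and that some $x\in S_i$ satisfies $x<y$ and $\mu_i(x,y)=0$. Then $U_i^-(y)=u_i$, and some bus $h$ with $r_h<y$ blocks $m$ at $x$.
\end{lem}

\begin{proof}
The support $S_m$ accumulates at $y$ from the left, so $U_m^-(y)=u_m$ and $x'<y$. Put $K=\int_x^\infty Q(x,s]\,\mu_m(x,s]\,ds$. By Lemma \ref{lem:support}(i) and \eqref{eq:identity},
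\begin{align*}
u_i-u_m&\leq U_i^+(x)-U_m^+(x)=\int_y^\infty Q(x,s]\,\mu_i[y,s]\,ds-K\\
&\leq\int_y^\infty Q[y,s]\,\mu_i[y,s]\,ds-K=U_i^-(y)-u_m-K .
\end{align*}
Since $U_i^-(y)\leq u_i$, we get $U_i^-(y)=u_i$ and $K=0$. The latter provides the blocking bus.
\end{proof}

The next lemma is the maximum principle.

\begin{lem}\label{lem:max}
Let $j<k$ be a shielded pair with $M=\sup(F_k-F_j)>0$. There is a largest $x\in S_k$ with $F_k(x)-F_j(x)=M$, and some bus blocks $j$ at this point.
\end{lem}

\begin{proof}
Replacing a point by the last point of $S_k$ at or before it does not decrease $F_k-F_j$, so $M$ is approached along $S_k$. The function $F_k-F_j$ is right-continuous. If $S_k$ accumulates at a point from the left, then $j$ has no atom there, by Lemma \ref{lem:support}(i) and (ii). So $F_k-F_j$ is upper semicontinuous on $S_k$, and $x$ exists.

Since $F_j(x)<1$, we have $a_k\leq x<r_j\leq a_j+d$. For $s>x$ we have $\mu_j(x,s]\geq\mu_k(x,s]$. The inequality is strict for $s>x'$, as otherwise $S_k$ would contain a maximizer in $(x,s]$. If no bus blocks $j$ at $x$, then \eqref{eq:identity} gives
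\[
u_j-u_k\geq U_j^+(x)-U_k^+(x)>0 .
\]

We show that in fact $u_k\geq u_j$. For $y\in I_j\cap I_k$, let $G$ be the distance to the nearest third bus that would be ahead of $j$ if $j$ landed at $y$. Then $U_j(y)\leq\E G$. If instead $k$ lands at $y$ and $X_j\leq y$, then $k$ earns at least $G$, because the shield lands no later than the next copy of $j$. By independence, $U_k(y)\geq F_j(y)U_j(y)$. We can choose $y>x$ with $U_j(y)=u_j$ and $F_j(y)$ as close to $1$ as we like. So $u_k\geq u_j$, and a blocking bus exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
We first note that
\begin{equation}\label{eq:pass}
\text{a bus that can pass an atom of $j$ at $y>a_j$ has no mass before $y$.}
\end{equation}
Let $i$ be such a bus and take $m$ from Lemma \ref{lem:support}(iii); then $m<i$. Since $U_i^-(y)<u_i$, the set $S_i$ does not accumulate at $y$ from the left. If $i$ had mass before $y$, then $S_i$ would have a last point $x<y$, and Lemma \ref{lem:top} would give $U_i^-(y)=u_i$.

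a) Suppose that the claim fails. A violating pair $j<k$ has $a_k<a_j+d$, so there are finitely many up to periodicity, and all are shielded. Consider the triples $(j,k,x)$ with $j<k$ and $x\in S_k$ for which $F_k(x)-F_j(x)$ takes its overall maximum $M>0$. Choose one that maximizes $x-jD/n$. By Lemma \ref{lem:max}, some $h$ blocks $j$ at $x$.

If $h<j$, then $F_h(x)=0$, and $(h,k,x)$ contradicts our choice. If $h>j$ and $F_j(r_h)=F_j(x)$, then $F_h(r_h)-F_j(r_h)=1-F_j(x)\geq M$, and $(j,h,r_h)$ contradicts it. In the remaining case, $h>j$ and $r_h=x'$ is an atom of $j$. By \eqref{eq:pass}, bus $h$ lands at $x'$ surely. Then $u_j=U_j(x')=0$, which is impossible.

b) Let $i$ be the least index with the given start. By a), the maxima $r_k$ are nondecreasing in $k$. Suppose that $m$ is the least bus with this start and $r_m>r_i$. It has no atom at $r_m$, since Lemma \ref{lem:support}(iii) would give a lower index with the same maximum. Lemma \ref{lem:top}, with $x=r_i$, gives a bus $h$ with $r_i<r_h<r_m$. Then $i<h<m$, contrary to the choice of $m$. So there is a common maximum $r$.

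Bus $i$ has no atom at $r$. Otherwise $i+1$ would land at $r$ surely, trivially if $r=a_i$ and by \eqref{eq:pass} if not, and $u_i$ would vanish. Now suppose that $k>i$, $\ell_k\leq r$ and $r\notin S_k$. Let $x$ be the last point of $S_k$ before $r$. Lemma \ref{lem:top} gives a bus $h$ with $F_h(x)=0<F_k(x)$ and $r_h<r_i$. By a), both $h>k$ and $h<i$, a contradiction.

c) The statement about $k>j$ follows from \eqref{eq:pass}. Lemma \ref{lem:support}(iii) gives $y\leq a_{j-1}+d$. If the inequality were strict, $j-1$ could pass the atom. Then \eqref{eq:pass} and Lemma \ref{lem:support}(ii) would give $F_{j-1}(y)=0<F_j(y)$, contrary to a).
\end{proof}

We also need a consequence of the maximum principle that covers some bunched states.

\begin{lem}\label{lem:rear}
Consider an equilibrium of a state whose gaps are at most $D-d$. Let $z\in S$ be such that each support lies either in $(-\infty,z)$ or in $[z,\infty)$, and let $j$ be the least index of the second kind. Then $a_j=z$.
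\end{lem}

\begin{proof}
Some $k\geq j$ has $\ell_k=z$, so $a_j\leq z$. Suppose that $a_j<z$. By Lemma \ref{lem:support}(iii), $j$ has no atoms. Some bus $k$ of the second kind has $\sup(F_k-F_j)>0$. This is clear if $\ell_j>z$. If $\ell_j=z$, then $U_j^-(z)<u_j\leq U_j^+(z)$, since $S$ misses an interval just before $z$. So another bus has an atom at $z$, and we may take it as $k$.

For any such $k$ we have $a_k\leq\ell_k<a_j+d$, and the pair $j,k$ is shielded. Indeed, by periodicity exactly one copy of each vehicle has its support in $[z,z+D)$. These $n$ buses include $j$ and $k$. The greatest of their indices, $h$, satisfies $a_h\geq a_{j+n-1}\geq a_j+d$ and $r_h<z+D$.

Among buses $k$ of the second kind and points $x\in S_k$, maximize $F_k(x)-F_j(x)$, and then $x$. By Lemma \ref{lem:max}, some bus $h'$ blocks $j$ at $x$. It is of the second kind, and $F_j(r_{h'})=F_j(x)$ since $F_j$ is continuous. So $(h',r_{h'})$ is a maximizer with $r_{h'}>x$, a contradiction.
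\end{proof}

\subsection{A compactness argument}\label{app:compact}

Let the target $\cT$ be the set of rest states in case a) of Theorem \ref{thm:main}, and the set of rest states and bunched states in case b). For an integer $L\geq1$, consider the states from which every play reaches $\cT$, after at most $L$ active periods, with probability at least $1/L$. Let $O_L$ be the interior of this set. The sets $O_L$ increase, and we let $\Omega$ be the complement of their union. It is closed and invariant under translations and shifts of the index.

Our aim is to show that $\Omega$ is empty. By compactness, a single $O_L$ then contains every state.

An \emph{outcome} of an equilibrium is a state obtained by choosing $x_i\in S_i$ for $i=1,\dots,n$, extending periodically and sorting. An equilibrium is \emph{confined} if all its outcomes lie in $\Omega$.

\begin{lem}\label{lem:confined}
Suppose that $a^L\to a$ and that an equilibrium $\mu^L$ of $a^L$ leads into $O_L$ with probability at most $1/L$. Then every weak limit point of $(\mu^L)$ is a confined equilibrium of $a$. Moreover, every state in $\Omega$ has a confined equilibrium.
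\end{lem}

\begin{proof}
A limit point is an equilibrium by Proposition \ref{prop:basic}. By the portmanteau theorem it leads into each open set $O_{L'}$ with probability zero, so none of its outcomes lies in $O_{L'}$.

Let $a\in\Omega$. For every $L$, some state within $1/L$ of $a$ has an equilibrium leading into $O_L$ with probability at most $1/L$, since otherwise $a\in O_{L^2+1}$. Now apply the first claim.
\end{proof}

This lemma gives no information when the confined equilibrium is trivial. The next one deals with that case. Its point is that, near a rest state, small adjustments cannot be much more likely than attempts to overtake.

\begin{lem}\label{lem:jump}
Let $a^*\in\Omega$ be a rest state. Either $a^*$ has a nontrivial confined equilibrium, or $\Omega$ contains a state obtained from $a^*$ by moving one vehicle $k$ to a start $a_i^*\in(a_k^*,a_k^*+d]$.
\end{lem}

\begin{proof}
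Suppose that neither holds. The finitely many states of the second alternative then lie in some $O_{L_0}$. Let $\gamma>0$ be the least gap of $a^*$. Fix a small $\eta>0$, depending only on $a^*$ and $O_{L_0}$, and put $\eta'=(1+n^2D)\eta$. Call an equilibrium \emph{calm} if each bus has displacement at most $\eta$ with probability at least $1-\eta$.

A limit of equilibria that are not calm is nontrivial. So by Lemma \ref{lem:confined} there is $L\geq\max(L_0,1/\eta)$ with the following property: every equilibrium of a state within $1/L$ of $a^*$ is calm or leads into $O_L$ with probability at least $1/L$.

Consider a calm equilibrium of such a state $a$. If $a_k\leq y<y'$ and $y'\in S_k$, then $U_k^+(y')\geq U_k^+(y)$, and hence
\begin{equation}\label{eq:increment}
y'-y\leq\E\bigl[R_k(y')-R_k(y)\bigr]\leq D\,\Prob\bigl(\text{another bus lands in }(y,y']\bigr).
\end{equation}
The first inequality is an equality if also $y\in S_k$ and $y'<a_k+d$.

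By Lemma \ref{lem:support}(v), $Z_i=S\cap[a_i,a_{i+1})$ is an interval starting at $a_i$. Some bus lands in $(a_i+\eta,a_{i+1})$ with probability at most $n\eta$. By \eqref{eq:increment}, each of the at most $n$ supports that meet this interval does so in a set of diameter at most $nD\eta$. So $Z_i$ has length at most $\eta'$.

Say that bus $i$ \emph{creeps} if it lands in $Z_i\setminus\{a_i\}$, and \emph{jumps} if it lands at or beyond $a_{i+1}$. Each vehicle jumps with probability at most $\eta$. Let $p$ be the sum of these $n$ probabilities. Exactly one vehicle jumps with probability at least $p/2$. In that case the next state is within $\eta+\eta'$ of a state of the second alternative, so it lies in $O_L$.

We now bound the creeps. Let $b=\max(S_i\cap Z_i)$. By \eqref{eq:increment} with $k=i$ and $y=a_i$, we have $b-a_i\leq Dp$. Take $k\neq i$ and points $y<y'<a_k+d$ of $S_k\cap(a_i,b]$. If $X_i\in(y,y']$ and no third bus jumps, then $R_k(y)\leq y'$ and $R_k(y')\geq a_{i+1}$. The equality case of \eqref{eq:increment} gives
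\[
y'-y\geq(1-n\eta)(\gamma-2\eta-\eta')\,\mu_i(y,y']\geq\frac\gamma2\,\mu_i(y,y'] .
\]
So the nonatomic part of $\mu_i$ gives mass at most $2Dp/\gamma$ to $S_k\cap(a_i,b]$. These sets cover $S_i\cap(a_i,b]$, by Lemma \ref{lem:support}(iv). Therefore some bus creeps to a point other than one of its atoms with probability at most $2n^2Dp/\gamma$.

By Lemma \ref{lem:support}(iii), a creep of bus $i$ to an atom ends at a cap $a_k+d$. For small $\eta$ this forces $a_k^*+d=a_i^*$. The creep thus replaces the error $a_i-a_i^*$ by the larger error $a_k-a_k^*$.

Start a play within $1/L$ of $a^*$. Call a period \emph{minor} if its equilibrium is calm and each bus stays or creeps to an atom. During an initial run of minor periods, the errors only increase, and they take values among the $n$ initial errors. So the state remains within $1/L$ of $a^*$, and at most $n^2$ of these periods are active. If all periods are minor, the play reaches $\cT$ by \eqref{eq:finite}.

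In every period up to the first one that is not minor, the estimates above give, conditionally on the past and on the equilibrium used,
\[
\Prob(\text{not minor, and next state in }O_L)\geq c_1\,\Prob(\text{not minor}),\qquad
c_1=\min\Bigl(\frac1L,\ \frac1{2+4n^2D/\gamma}\Bigr).
\]
Sum over the periods. The play reaches $\cT\cup O_L$ after at most $n^2+1$ active periods with probability at least $c_1$. This holds on a neighborhood of $a^*$, contrary to $a^*\in\Omega$.
\end{proof}

\subsection{Small fleets}\label{app:small}

\begin{proof}[Proof of Theorem \ref{thm:main} a)]
Here $D>nd\geq3d$. Suppose that $\Omega\neq\emptyset$. At states of $\Omega$ we always use a confined equilibrium.

\medskip\noindent\textbf{Step 1: $\Omega$ contains a state whose gaps are at most $D-d$.}
If $a\in\Omega$ has a larger gap, we may assume that $a_n-a_1<d$. Let $z=\min_{1\leq i\leq n}\ell_i$ and $b=\max_{1\leq i\leq n}r_i$. We claim that $b-z\geq d$.

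Suppose not. By landing at $b$, bus $n$ earns more than $D-d>D/2$. Bus $n-1$ cannot also earn this much, so $b\geq a_{n-1}+d$, and hence $z>a_{n-1}$. By Lemma \ref{lem:support}(iii), no bus $i<n$ has an atom at $z$. If $z\notin S_n$, there is no atom at $z$ at all, and a bus with $z$ in its support gains by landing earlier. So $z\in S_n$, and $u_n\leq U_n^+(z)\leq b-z<d$. This contradiction proves the claim.

Thus $b>a_n$, and $b$ lies in two supports. Some outcome has one bus at $z$ and another at $b$. Since $d\leq b-z<2d$, its gaps are at most $D-d$.

\medskip\noindent\textbf{Step 2: $\Omega$ contains a rest state.}
Let $a^0$ be the state from Step 1, and put
\[
\bar a_i=\max_{j\leq i}\bigl(a_j^0+(i-j)d\bigr).
\]
Since $nd<D$, the maximum is attained with $i-n<j\leq i$. The sequence $\bar a$ is a state whose gaps are at least $d$. Every state $a$ with $a^0\leq a\leq\bar a$ has gaps at most $D-d$, because
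\[
\bar a_{i+1}-a_i^0\leq\max\bigl(a^0_{i+1}-a^0_i,\,(n-1)d\bigr).
\]
Among such states in $\Omega$, choose $a$ maximizing $a_1+\dots+a_n$.

Let $a'\geq a$ be the outcome in which every bus lands at $\ell_i$. We claim that
\begin{equation}\label{eq:least}
a'_m\leq\max(a_m,\,a'_{m-1}+d)\qquad\text{for all }m .
\end{equation}
Suppose that $z=a'_m>a'_{m-1}+d$. A bus with $\ell_i<z$ has $r_i\leq a'_{m-1}+d<z$. Lemma \ref{lem:rear} gives $z=a_j$, where $j$ is the least index with $\ell_j\geq z$. If $j>m$, then all buses $i\leq m$ would have $\ell_i<z$, and so $a'_m<z$. Hence $j\leq m$ and $z\leq a_m$, which proves \eqref{eq:least}.

If $a'_m>\bar a_m$, then \eqref{eq:least} gives $a'_{m-1}\geq a'_m-d>\bar a_{m-1}$. Repeating this $n$ times yields $D\leq nd$, which is false. So $a'\leq\bar a$, and maximality forces $\ell_i=a_i$ for every $i$.

If the equilibrium were nontrivial, Lemma \ref{lem:support}(iv) would give $i<k$ and $y\in S_i\cap S_k$ with $y>a_k$. Then $y\leq a_i+d\leq\bar a_k$. The outcome in which $k$ moves to $y$ and all other vehicles stay would contradict maximality. So $a$ is a rest state.

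\medskip\noindent\textbf{Step 3: $\Omega$ contains a state with one pair.}
A \emph{one-pair state} has one gap equal to $0$ and the other $n-1$ at least $d$. Since $nd<D$, the gaps of a rest state are at least $d$, and its only equilibrium is trivial. So the second alternative of Lemma \ref{lem:jump} holds, and the state it provides is a one-pair state.

\medskip\noindent\textbf{Step 4: moving the pair.}
Consider more generally a state with
\begin{equation}\label{eq:duel}
a_1=0,\qquad a_2=w<d,\qquad a_3=g,\qquad g_2,\dots,g_n\geq d .
\end{equation}
By Lemma \ref{lem:support}(vi), in every equilibrium buses $3,\dots,n$ stay and $b:=\max(r_1,r_2)\leq d$. The state is not a rest state. Parts (iii), (iv) and (v) of the same lemma then give
\begin{equation}\label{eq:duelsupport}
b>w,\qquad [w,b]\subset S_1\cap S_2,\qquad \mu_1(0,w]=0 .
\end{equation}
If $b<d$, then $u_1,u_2\geq g-b$, while $u_1+u_2\leq g$. So $b\geq\min(d,g/2)$ in all cases.

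Now take a one-pair state in $\Omega$, so that $w=0$. The following two moves keep us in $\Omega$.

\emph{Sliding.} By \eqref{eq:duelsupport}, both buses may advance by the same amount, up to $d/2$. By repetition, the pair may advance by any amount in $[0,g-d]$.

\emph{Handing over.} If $g\leq2d$, the positions $(0,0,g)$ may be replaced by $(0,g,g)$. The case $g=2d$ follows from the case $g<2d$ by a small slide and the closedness of $\Omega$, so assume $g<2d$. By \eqref{eq:duelsupport} we can first move to $(0,g/2,g)$. In an equilibrium of this new state, buses $4,\dots,n$ stay and $r_1,r_2,r_3\leq g/2+d<a_4$. Lemma \ref{lem:rear}, applied with $z=\min(\ell_1,\ell_2,\ell_3)$, gives $0\in S_1$.

The set $S$ meets $(g,a_4)$. Otherwise bus $3$ would stay and $u_2\leq g/2<d\leq U_2^+(g)$, which is impossible because $g<a_2+d$. By Lemma \ref{lem:support}(v), $S$ contains an interval $(g,g+\eta)$. Bus $1$ cannot reach it, so it lies in $S_2\cap S_3$. Hence $g\in S_2\cap S_3$, and $(0,g,g)$ is an outcome.

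\medskip\noindent\textbf{Step 5: collecting the spare road.}
The \emph{excess} of a nonzero gap of a one-pair state is its length minus $d$. The excesses add up to $D-(n-1)d>d$. By Step 4, the pair can transfer any part of the excess $e$ in front of it to the gap behind it. It can then go on to the next bus, provided that the remaining excess is at most $d$.

First leave $\min(e,d)/2$ in every gap visited. After $n$ laps all excesses are positive. Next mark one gap and fix a small $\varepsilon>0$. In each unmarked gap leave $\min(e,\varepsilon)$. At the marked gap stop if $e>d$, and otherwise hand over without sliding. After a lap, an unmarked gap holds at most $\varepsilon$ plus the previous excess of the next gap, and the gap just before the marked one holds at most $\varepsilon$. After $n$ laps, every unmarked gap therefore holds at most $n\varepsilon$, so for small $\varepsilon$ the procedure stops. We obtain a one-pair state in $\Omega$ in which the gap in front of the pair exceeds $2d$ and the other nonzero gaps exceed $d$.

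\medskip\noindent\textbf{Step 6: the pair splits.}
Up to translation, all states near this one have the form \eqref{eq:duel}, with $\theta=(g-2d)/(g-d)$ bounded below by a positive constant. In any equilibrium of such a state,
\[
g-d=U_2(d)\leq u_2=U_2^+(w)\leq F_1(w)\,g+(1-F_1(w))\,d .
\]
So $\mu_1\{0\}=F_1(w)\geq\theta$. It follows that
\[
d\geq U_1(0)=u_1\geq U_1^-(d)=(1-\mu_2\{d\})(g-d),
\]
so $\mu_2\{d\}\geq\theta$. With probability at least $\theta^2$, the buses land at $(0,d,g)$, which is a rest state. Hence the state of Step 5 lies in some $O_L$, a contradiction.

\medskip
Thus $\Omega$ is empty, and some $O_L$ contains every state. No period is active once a rest state has been reached. Restarting after every $L+1$ active periods gives
\[
\Prob\bigl(A\geq k(L+1)\bigr)\leq(1-1/L)^k .
\]
Together with \eqref{eq:finite}, this proves a). By scaling, $L$ depends only on $n$ and $d/D$.
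\end{proof}

We also verify the estimate quoted after Theorem \ref{thm:main}. In \eqref{eq:duel}, take $w=d-\delta$ and $g=2d-\delta$, with $0<\delta<d$. Bus $1$ at $0$ and bus $2$ at $d$ each earn at least $d-\delta$. If one of them lands beyond $w$ with probability $q$, the other bus $i$ has $u_i=U_i^+(w)\leq(1-q)d+q\delta$. So $q\leq\delta/(d-\delta)$ for each of them, and the estimate follows from \eqref{eq:duelsupport}.

\subsection{Large fleets}\label{app:large}

\begin{proof}[Proof of Theorem \ref{thm:main} b)]
Here $D/n<d\leq D/4$. The rest states are exactly the equally spaced ones.

\medskip\noindent\textbf{Step 1: equal spacing is never reached.}
From a bunched state, the next state has a gap longer than $D-3d>D/n$. Suppose that an equilibrium of a spread state $a$ leads to equal spacing with positive probability. Given the other vehicles, only finitely many values of $X_i$ produce equal spacing. So, almost surely on this event, every bus lands at one of its atoms.

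By Theorem \ref{thm:structure} c), we then have $X_j\in\{a_j,\,a_{j-1}+d\}$, and $(X_j)$ is nondecreasing. Thus $X_j-X_{j-1}=D/n<d$. If $X_j>a_j$, then $X_j=a_{j-1}+d$, and so $X_{j-1}>a_{j-1}$. By periodicity, either $X_j=a_j$ for all $j$, or $X_j=a_{j-1}+d$ for all $j$. In both cases $a$ is already equally spaced.

Our play therefore almost surely never visits a rest state. By \eqref{eq:finite}, it has infinitely many active periods.

\medskip\noindent\textbf{Step 2: $\Omega$ is empty.}
The bunched states form an open subset of $\cT$, so all states in $\Omega$ are spread. Suppose that $\Omega\neq\emptyset$. Then it contains a state in which two buses coincide. This follows from Lemma \ref{lem:support}(iv) if some state of $\Omega$ has a nontrivial confined equilibrium, and from Lemmas \ref{lem:confined} and \ref{lem:jump} otherwise.

Let $k$ be the largest number of coinciding buses in a state of $\Omega$, so that $2\leq k<n$. Among the states of $\Omega$ with $a_1=\dots=a_k=0$, choose one minimizing $a_{k+1}$, and take a confined equilibrium. By Theorem \ref{thm:structure} b), buses $1,\dots,k$ have a common maximum $r$. It is positive because $u_1>0$.

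If $\ell_{k+1}\leq r$, the same theorem gives $r\in S_{k+1}$. Some outcome then has $k+1$ buses at $r$, contrary to the choice of $k$. If $\ell_{k+1}>r$, then by Theorem \ref{thm:structure} a) we can apply Lemma \ref{lem:rear} with $z=\ell_{k+1}$, and we get $\ell_{k+1}=a_{k+1}$. Some outcome then has $k$ buses at $r$ and another at $a_{k+1}$. The gap in front of these $k$ buses is at most $a_{k+1}-r$, contrary to minimality. So $\Omega$ is empty.

\medskip\noindent\textbf{Step 3: frequency.}
By Steps 1 and 2, there is $L$ such that, from any finite stopping time, the play reaches a bunched state after at most $L$ further active periods with conditional probability at least $1/L$.

In a nontrivial equilibrium two supports share two points, so an overtaking has positive probability. Overtaking is an open event, so this probability is lower semicontinuous in the state and the equilibrium. The closure of the set of bunched states contains no rest state. By Proposition \ref{prop:basic} a) and compactness, an overtaking has probability at least some $c_0>0$ in every equilibrium of every bunched state.

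Cut the play into consecutive trials. A trial ends with its first period that begins in a bunched state, or with its $(L+1)$-th active period, whichever comes first. Each trial is almost surely finite and has at most $L+1$ active periods. Given the past, it ends with an overtaking from a bunched state with probability at least $c_0/L$. The strong law for martingales with bounded increments gives
\[
\liminf_{k\to\infty}\frac{B_k}{k}\geq\frac{c_0}{L(L+1)}\qquad\text{almost surely.}
\]
By scaling, $c_0$ and $L$ depend only on $n$ and $d/D$.
\end{proof}

\end{document}
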